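# Optimal Training Horizons for Learning to Accelerate Iterative Numerical Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Arisaka and Li showed on a two-task example that minimizing the solution error after $m$ solver steps can be arbitrarily worse than minimizing the number of iterations. We determine this gap for the best possible $m$-step training method, over all task distributions and meta-solvers. For stationary solvers with a normal iteration matrix of norm at most $e^{-\gamma}$, and for tolerance $e^{-\Lambda}$, the optimal ratio has order $1+\Lambda^2/(\gamma m(m+\Lambda))$. We give an asymptotically exact formula for it and a loss that attains it. There is a sharp threshold at $m=\beta_*\Lambda$, where $\beta_*\sim 2/(\pi\sqrt{2\gamma})$ for slow solvers. Below it, every method loses a factor bounded away from one. Above it, our loss loses at most one iteration, although a complete run may take $\Lambda/\gamma$ steps.

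## 1 Introduction

When many related equations must be solved, a trained model can supply the initial guess or other parameters of an iterative solver. Such models are usually trained through a fixed number $m$ of solver steps [2, 3], but judged by the number of steps needed to reach a tolerance.

Arisaka and Li [1] analyzed this mismatch for two Poisson tasks, each a single eigenvector, and a model with one parameter. Their main result (Proposition 3.1 there) shows that minimizing the $m$-step error can be worse than minimizing the iteration count by any factor. It also shows that, in this example and under some conditions, a tighter training tolerance improves the model. Their remedy runs the solver to the tolerance during training.

Later work gives generalization bounds for learned initial guesses [3], regret bounds for relaxation factors [4], and derivatives of the stopping time [5]. Wang et al. [6] construct two initial guesses with equal error, energy and residual norms that need two and three conjugate gradient steps. A related short-horizon bias is known in stochastic optimization [7].

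These results leave open whether the failure is due to the loss or to the horizon. Could a better use of the same $m$ steps replace complete runs? We are not aware of an earlier answer. Our contributions are as follows.

1. In Section 2, we extend the separation of [1], with the same equation, solver and model, to every loss built from inner products along the first $m$ steps. We locate the horizon at which it disappears to within two steps.
2. In Section 3, we find the optimal ratio among all $m$-step methods, for arbitrary task distributions and models. We give an optimal loss, the sharp threshold, and a general guarantee of monotone improvement.
3. In Section 4, we apply the results to standard solvers and find the exact ratio when normality is dropped.

We use several classical ideas. Error bounds from moments and Gauss-type quadrature are treated in [8, 9], and were recently used to extrapolate pass@$k$ scores [10]. That a square-root number of moments can suffice follows from uniform approximation of monomials [11, 12]. This does not give the sharp constant, for which we solve a weighted extremal problem. We write its solution as an integral of Green functions, following [13, 14]. The lower bounds use the weighted Bernstein–Walsh argument [15], moment matching by duality [16], and indistinguishable Krylov sequences [17].

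## 2 Problem Formulation and Analysis of Fixed-horizon Training

### 2.1 General Formulation

We use the terminology of [1]. Tasks $\tau$ are drawn from a distribution $P$ and have solutions $u_\tau$. A meta-solver with parameter $\omega\in\Omega$ configures a solver, which produces iterates $\hat u^{(0)},\hat u^{(1)},\dots$. Put $e^{(k)}=\hat u^{(k)}-u_\tau$ and
$$
\mathcal L_\epsilon(\tau;\omega)=\min\{k\in\mathbb Z_{\ge0}:\|e^{(k)}\|\le\epsilon\},\qquad
F(\omega)=\mathbb E_{\tau\sim P}\,\mathcal L_\epsilon(\tau;\omega),\qquad F^*=\inf_\omega F(\omega).
$$
The error norms are assumed measurable in $\tau$. Fix $0<\rho<1$ and $0<\epsilon\le 1/e$, and write
$$
\gamma=\log(1/\rho),\qquad \Lambda=\log(1/\epsilon),\qquad K=\lceil\Lambda/\gamma\rceil .
$$

**Definition 2.1 (Admissible problem).** A problem is *admissible* if, for all $\tau$ and $\omega$, we have $e^{(k)}=M^ke^{(0)}$, where $M=M(\tau,\omega)$ is normal in the inner product that measures the error, $\|M\|\le\rho$, and $\|e^{(0)}\|\le1$.

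The last condition fixes the units and implies $\mathcal L_\epsilon\le K$. The dimension, the distribution and the architecture are otherwise unrestricted.

**Definition 2.2 ($m$-step method).** An *$m$-step method* is a possibly randomized rule that chooses $\hat\omega$ from $\rho$, $\epsilon$, $P$ and the map
$$
(\tau,\omega)\mapsto(u_\tau,\hat u^{(0)},\dots,\hat u^{(m)}),
$$
with no other access to $M$. It has *ratio* $R$ if $\mathbb E F(\hat\omega)\le RF^*$ on every admissible problem.

This includes gradient-based training of any loss of these vectors. As in [1], we study exact minimizers. An optimization error in the loss is simply added to the bounds of Theorem 3.1.

**Example 1 (Two ways to shorten a run).** Neither the $m$-step error with $m\ge1$ nor the count $\mathcal L_\delta$ with $\epsilon<\delta<1$ has a finite ratio. Take $\Omega=\{1,2\}$ and two scalar tasks. The first has probability $p$, $M=\rho$, and initial errors $1,0$ for $\omega=1,2$. The second has $M=0$ and initial errors $0,\delta$. Both losses select $\omega=2$, but $F(2)/F(1)=(1-p)/(pK)\to\infty$ as $p\to0$.

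### 2.2 A Stronger Counter-example: Poisson Equation

Consider the setting of [1]. We solve $Au=f$ with $A=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{N\times N}$ by the Jacobi method, starting from $\hat u^{(0)}=\omega f$ with $\omega\in\mathbb R$. The initial error is not normalized in this subsection.

Since $A$ is fixed, a loss with access to coordinates could simulate further steps. We therefore consider *$m$-step Gram methods*. These are deterministic rules that see a task only through the inner products among $u$, $f$, $\hat u^{(k)}$ and $A\hat u^{(k)}$, for all $k\le m$ and all $\omega$. They include every loss formed from error, residual or energy norms along these steps. Let $m_N=\lfloor (N-1)/2\rfloor$.

**Proposition 2.3.**

(a) *Let $0\le m\le m_N-3$, $0<c<(m_N-m-1)^2$ and $\delta\ge\epsilon>0$. There are two single-task distributions such that every $m$-step Gram method satisfies*
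$$
F(\hat\omega)>c\,F(\omega_\delta)
$$
*on one of them. Here $\omega_\delta$ is any minimizer of $\mathbb E\mathcal L_\delta$.*

(b) *If $m\ge m_N$, then $\mathcal L_\epsilon$ is a function of $\|e^{(0)}\|,\dots,\|e^{(m)}\|$.*

For any $m$, taking $N$ large in (a) gives an arbitrary separation against all these losses at once. Unlike the example of [1], ours depends on an upper bound for $m$. Part (b) shows that this is unavoidable once the loss may be chosen freely.

## 3 An Optimal Approach to Fixed-horizon Training

All proofs are in the appendices. From now on, $m\ge1$.

### 3.1 Surrogate Loss

Let $\mathcal M$ be the set of positive measures on $[0,\rho^2]$ of mass at most one. For $\nu\in\mathcal M$, put
$$
E_k(\nu)=\int x^k\,d\nu(x),\qquad L(\nu)=\min\{k:E_k(\nu)\le\epsilon^2\}.
$$
By the spectral theorem, each pair $(\tau,\omega)$ of an admissible problem has a measure $\nu\in\mathcal M$ with $\|e^{(k)}\|^2=E_k(\nu)$ for all $k$. Write $\nu\sim_m\nu'$ if $E_k(\nu)=E_k(\nu')$ for $0\le k\le m$. Define
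$$
\overline{\mathcal L}_m(\tau;\omega)=\max_{\nu'\sim_m\nu}L(\nu'),\qquad
\underline{\mathcal L}_m(\tau;\omega)=\min_{\nu'\sim_m\nu}L(\nu').
$$
Both depend only on the first $m+1$ error norms, and both are Borel functions of them by weak compactness of $\mathcal M$. Denote their expectations by $\overline F_m$ and $\underline F_m$. Our method returns a minimizer $\bar\omega_m$ of $\overline F_m$.

The maximum can be evaluated by quadrature. Unless the observed moments already determine $\nu$, it is attained by the Gauss–Radau rule ($m$ even) or the Gauss–Lobatto rule ($m$ odd) on $[0,\rho^2]$ with a node at $\rho^2$ [8, 9]. Our proofs do not use this fact.

### 3.2 The Optimal Ratio and the Critical Horizon

With the convention $0/0=1$, define
$$
R_m=\max\{L(\nu')/L(\nu):\nu,\nu'\in\mathcal M,\ \nu\sim_m\nu'\}.
$$
This is finite, because $L\le K$ and $L(\nu)\le m$ forces $L(\nu')=L(\nu)$.

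For real $x$, let $g(x)=\operatorname{arccosh}\max\{1,|x|\}$. For integers $T>m$, put
$$
D(T)=\int_m^T g\Big(\rho\,\epsilon^{-1/T}\cos\frac{\pi t}{2T}\Big)\,dt .
$$
Finally, let
$$
S_m=1+\max_{T>m}\frac{D(T)}{\gamma T},\qquad
\beta_*=\frac2\pi\max_{0<\alpha<\pi/2}\frac{\alpha}{\gamma-\log\cos\alpha}.
$$

**Theorem 3.1.**

(a) *On every admissible problem, $F(\bar\omega_m)\le R_mF^*$. No $m$-step method has a ratio smaller than $R_m$, even on single-task problems with a symmetric matrix $M$ that does not depend on $\omega$.*

(b) *There is an absolute constant $C$ such that, for all $\rho$, $\epsilon$ and $m$,*
$$
S_m\le R_m\le\Big(1+\frac C{\sqrt\Lambda}+\frac Cm\Big)S_m. \tag{1}
$$
*Moreover, up to absolute constant factors,*
$$
R_m\asymp 1+\frac{\Lambda^2}{\gamma\,m\,(m+\Lambda)} . \tag{2}
$$

(c) *Fix $\rho$, and let $\epsilon\to0$ with $m/\Lambda\to\beta\in(0,\infty)$. Then*
$$
R_m\to R(\beta)=1+\frac2{\pi\gamma}\max_{0\le\alpha\le\pi/2}\int_\alpha^{\pi/2}g\big(\rho\,e^{2\alpha/(\pi\beta)}\cos\phi\big)\,d\phi ,
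$$
*and $R(\beta)>1$ if and only if $\beta<\beta_*$. If $\beta>\beta_*$, then for all sufficiently small $\epsilon$, on every admissible problem,*
$$
F(\bar\omega_m)\le F^*+1 . \tag{3}
$$

The theorem has three consequences. First, direct minimization of the count achieves $F^*$. Hence $R_m$ is exactly the worst-case advantage of the objective of [1] over the best fixed-horizon competitor. The unbounded gap in Example 1 is due to the loss, while a gap of $R_m$ is due to the horizon.

Second, (2) describes the return on longer training runs. The ratio falls like $1/m$ up to $m\approx\Lambda$, and then like $1/m^2$ until it is bounded.

Third, complete runs are unnecessary. Using $-\log\cos\alpha\ge\alpha^2/2$ and testing $\alpha=\sqrt{2\gamma}$, we obtain
$$
\beta_*\le\frac{2}{\pi\sqrt{2\gamma}},\qquad \beta_*\sim\frac{2}{\pi\sqrt{2\gamma}}\quad(\gamma\to0).
$$
The critical horizon therefore scales as $\Lambda/\sqrt\gamma$, whereas a complete run scales as $\Lambda/\gamma$.

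### 3.3 Choosing the Horizon

The two bounds on the count also give a general counterpart of the monotonicity statement in [1]. Set $\tilde\omega_1=\bar\omega_1$. For $m\ge2$, set $\tilde\omega_m=\bar\omega_m$ if $\overline F_m(\bar\omega_m)\le\underline F_m(\tilde\omega_{m-1})$, and $\tilde\omega_m=\tilde\omega_{m-1}$ otherwise. This is an $m$-step method.

**Proposition 3.2.** *On every admissible problem:*

(a) *$F(\tilde\omega_m)$ is nonincreasing in $m$, and $F(\tilde\omega_m)\le R_m^2F^*$.*

(b) *If $m^2\ge\mathcal L_\epsilon(\tau;\omega)\log\frac{2}{\gamma\epsilon^2}$, then $\overline{\mathcal L}_m(\tau;\omega)\le\underline{\mathcal L}_m(\tau;\omega)+1$.*

By (b), each run can be stopped as soon as the two bounds differ by at most one. Up to a logarithmic factor, this takes the square root of the number of steps in that run.

## 4 Examples

### 4.1 Self-adjoint Solvers

Let $A$ be symmetric positive definite, and consider a convergent iteration $u\mapsto u+S(f-Au)$ with $S$ symmetric. Then $M=I-SA$ is self-adjoint in the energy inner product. With errors measured in that norm, our results cover the Jacobi method, symmetric SOR, symmetric multigrid cycles and gradient descent on quadratics.

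For instance, if $\gamma=10^{-4}$ and $\epsilon=10^{-6}$, a run may take $K=138{,}156$ steps. By Proposition 3.2(b), the horizon $m=2300$ already guarantees (3).

### 4.2 Non-normal Solvers

**Proposition 4.1.** *If normality is removed from Definition 2.1, the smallest ratio of an $m$-step method is exactly $\max\{1,K/(m+1)\}$.*

For general contractions, therefore, the complete runs used in [1] are essentially necessary.

## 5 Conclusion

We determined what is lost by training a meta-solver through only $m$ steps, and gave a loss that is optimal for every $m$. For normal iterations the required horizon has a sharp threshold, far below the length of a complete run when the solver is slow. Our results assume exact arithmetic and a known bound $\rho$. Extrapolation from moments can be ill-conditioned, and we have not analyzed rounding errors or the optimization of the surrogate.

## Appendix A. Proofs in Section 2

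**Proof of Proposition 2.3.** The Jacobi matrix $M=I-A/2$ has orthonormal eigenvectors $v_i$ with eigenvalues $\lambda_i=\cos\frac{i\pi}{N+1}$. The eigenvalues of $A$ are $\mu_i=2-2\lambda_i$, and $\lambda_{N+1-i}=-\lambda_i$.

(a) Put $j=m_N-m-1\ge2$ and $\mathcal I=\{j,\dots,N+1-j\}$. Then $|\mathcal I|\ge2m+5$. Lagrange interpolation gives real numbers $\sigma_i=\sigma_i^+-\sigma_i^-$, with $\sigma_i^\pm\ge0$, such that
$$
p(\lambda_1)-p(\lambda_N)=\sum_{i\in\mathcal I}\sigma_i\,p(\lambda_i)\qquad(\deg p\le2m+4).
$$
For a large number $s$, take the two tasks with solutions
$$
u=s\Big(v_1+\sum_{i\in\mathcal I}\sqrt{\sigma_i^-}\,v_i\Big),\qquad
u'=s\Big(v_N+\sum_{i\in\mathcal I}\sqrt{\sigma_i^+}\,v_i\Big).
$$
Then $\langle u,p(M)u\rangle=\langle u',p(M)u'\rangle$ whenever $\deg p\le2m+4$. Since $e^{(k)}=M^k(\omega A-I)u$, each observed vector is a polynomial in $M$ of degree at most $m+2$ applied to the solution. The polynomial does not depend on the task. A Gram method therefore returns the same $\hat\omega$ for both tasks.

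The identity $\mu_1(\hat\omega\mu_N-1)-\mu_N(\hat\omega\mu_1-1)=\mu_N-\mu_1$ gives
$$
\max\{|\hat\omega\mu_1-1|,|\hat\omega\mu_N-1|\}\ge\frac{\mu_N-\mu_1}{\mu_N+\mu_1}=\lambda_1 .
$$
On one of the tasks, it follows that $F(\hat\omega)\ge\log(s\lambda_1/\epsilon)/\log(1/\lambda_1)$.

The choices $\omega=1/\mu_1$ for $u$ and $\omega=1/\mu_N$ for $u'$ leave only the modes in $\mathcal I$. On both tasks, therefore, $\min_\omega\mathcal L_\delta\le\log s/\log(1/\lambda_j)+O(1)$ as $s\to\infty$. Also $\mathcal L_\epsilon\le\mathcal L_\delta+\lceil\log(\delta/\epsilon)/\log(1/\lambda_1)\rceil$, so
$$
F(\omega_\delta)\le\frac{\log s}{\log(1/\lambda_j)}+O(1).
$$
The function $-x^{-2}\log\cos x$ increases on $(0,\pi/2)$. Hence $\log\lambda_j/\log\lambda_1\ge j^2>c$, and the claim holds for all large $s$, uniformly in the method.

(b) We have $\|e^{(k)}\|^2=\sum_l w_lx_l^k$, where $x_l$ runs over the $m_N+1$ distinct values of $\lambda_i^2$. The equations for $0\le k\le m_N$ form an invertible Vandermonde system. They determine the $w_l$, and hence all error norms. ∎

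## Appendix B. Proofs in Sections 3 and 4

We begin with four lemmas. For an integer $T>m$, write
$$
a=\epsilon^{1/T},\qquad w(x)=\max\{1,x^T/\epsilon^2\},\qquad
G(t)=g\Big(\frac\rho a\cos\frac{\pi t}{2T}\Big),\qquad
t_T=\frac{2T}\pi\arccos\min\Big\{1,\frac a\rho\Big\}.
$$
On $[0,T]$, the function $G$ is nonincreasing and is positive exactly on $[0,t_T)$. In particular, $D(T)=\int_m^TG$ is positive if and only if $t_T>m$.

**Lemma B.1.** *For real $\lambda$,*
$$
\int_0^Tg\Big(\frac\lambda a\cos\frac{\pi t}{2T}\Big)dt=\frac12\log w(\lambda^2). \tag{4}
$$
*Furthermore,*
$$
\int_0^TG=(\Lambda-\gamma T)_+,\qquad t_TG(0)\le2\Lambda,\qquad t_T\le\min\{\sqrt{T\Lambda},\ \beta_*\Lambda\}. \tag{5}
$$

*Proof.* For $z>1$, Tonelli's theorem and the substitution $v=s\sin\phi$ give
$$
\int_0^{\pi/2}g(z\cos\phi)\,d\phi
=\int_1^z\!\int_0^{\arccos(1/s)}\frac{\cos\phi\,d\phi}{\sqrt{s^2\cos^2\phi-1}}\,ds
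=\int_1^z\!\int_0^{\sqrt{s^2-1}}\frac{dv}{\sqrt{s^2-1-v^2}}\,\frac{ds}s=\frac\pi2\log z .
$$
For $0\le z\le1$ the integral vanishes. Taking $z=|\lambda|/a$ proves (4), and $\lambda=\rho$ gives the first part of (5).

For the rest, assume $t_T>0$. On $[0,t_T]$, $G$ is an increasing concave function of a concave function, so it is concave. Thus $t_TG(0)/2\le\int_0^TG\le\Lambda$. Finally, $\alpha=\pi t_T/(2T)$ satisfies $\Lambda/T=\gamma-\log\cos\alpha\ge\alpha^2/2$. Both bounds on $t_T=2T\alpha/\pi$ follow. ∎

The next lemma constructs a slow run that cannot be distinguished from a fast one.

**Lemma B.2.** *If $D(T)>0$, there are $\nu\sim_m\nu'$ in $\mathcal M$ with $L(\nu)\le T$ and $L(\nu')\ge T+D(T)/\gamma$.*

*Proof.* Put $b=a/\cos\frac{\pi m}{2T}$. The hypothesis means that $b<\rho$. Extend $g$ to $\mathbb C$ as the Green function $\log|z+\sqrt{z^2-1}|$ of $[-1,1]$, and define
$$
U(\lambda)=\int_0^mg\Big(\frac\lambda a\cos\frac{\pi t}{2T}\Big)dt .
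$$
This function is continuous on $\mathbb C$, harmonic off $[-b,b]$, and equal to $m\log|\lambda|+O(1)$ at infinity. For $\lambda\in[-b,b]$, the integrand of (4) vanishes for $t\ge m$, so $2U(\lambda)=\log w(\lambda^2)$. By (5),
$$
U(\rho)=\Lambda-\gamma T-D(T).
$$

Let $p$ be a polynomial of degree at most $m$ with $|p|\le w$ on $[0,b^2]$. The function $\log|p(\lambda^2)|-2U(\lambda)$ is subharmonic off $[-b,b]$, bounded above at infinity, and nonpositive on $[-b,b]$. The maximum principle gives $|p(\rho^2)|\le e^{2U(\rho)}$.

Apply the Hahn–Banach and Riesz theorems in $C[0,b^2]$ with the norm $\max|\cdot|/w$. They give a signed measure $\sigma$ on $[0,b^2]$ such that
$$
\int w\,d|\sigma|\le1,\qquad \int p\,d\sigma=e^{-2U(\rho)}p(\rho^2)\quad(\deg p\le m).
$$
Let $\nu$ be the positive part of $\sigma$. Let $\nu'$ be the negative part plus an atom of mass $e^{-2U(\rho)}$ at $\rho^2$. Their moments agree up to order $m$. From $\int w\,d\nu\le1$, their common mass is at most one and $E_T(\nu)\le\epsilon^2$. On the other hand,
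$$
E_k(\nu')\ge e^{-2U(\rho)-2\gamma k}=\epsilon^2e^{2(\gamma T+D(T)-\gamma k)},
$$
which exceeds $\epsilon^2$ for $k<T+D(T)/\gamma$. ∎

For the upper bound, let $C_d$ denote the Chebyshev polynomial of degree $d$. It satisfies $|C_d(x)|\le e^{dg(x)}$ on $\mathbb R$. On $[1,\infty)$ it is nondecreasing and at least $\frac12e^{dg(x)}$.

**Lemma B.3.** *Let $q(\lambda)$ be a product of factors $C_d(\lambda/b)$ with $0<b\le\rho$, of total degree $m$. If $\nu\sim_m\nu'$, $T>m$ and $y\ge\rho$, then*
$$
E_T(\nu')\le E_T(\nu)+\frac{y^{2T}}{q(y)^2}\int q(\sqrt x)^2\,d\nu(x).
$$

*Proof.* The polynomial $p(x)=q(\sqrt x)^2$ has degree $m$, is nonnegative for $x\ge0$, and has all its zeros $x_i$ in $[0,\rho^2)$. Write $x^T=p(x)Q(x)+Z(x)$ with $\deg Z<m$.

Expanding each $(1-x_i/x)^{-1}$ shows that, for $x\ge\rho^2$, the function $x^T/p(x)$ is a convergent Laurent series with nonnegative coefficients. Its polynomial part is $Q$. Hence, on $[0,\rho^2]$,
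$$
0\le Q(x)\le Q(y^2)\le y^{2T}/p(y^2).
$$
The two measures have the same integrals of $Z$ and of $p$. Therefore
$$
E_T(\nu')-E_T(\nu)=\int pQ\,d(\nu'-\nu)\le Q(y^2)\int p\,d\nu'=Q(y^2)\int p\,d\nu. \qquad∎
$$

**Lemma B.4.** *Let $\nu\sim_m\nu'$ in $\mathcal M$, with $T=L(\nu)>m$. Put $\Delta=12\sqrt\Lambda+4\Lambda/m$ and*
$$
X=\min\Big\{\exp\Big(2D(T)+\Delta-\frac{(m-t_T)_+^2}{T}\Big),\ \ 4\exp\Big(2\Lambda-\frac{m^2}T\Big)\Big\}.
$$
*Then*
$$
L(\nu')\le T+\Big\lceil\frac{\log(1+X)}{2\gamma}\Big\rceil .
$$

*Proof.* Since $E_{T+k}(\nu')\le e^{-2\gamma k}E_T(\nu')$, it suffices to show that $E_T(\nu')\le\epsilon^2(1+X)$.

We first discretize (4). Let $n=\min\{m,\lfloor t_T\rfloor\}$ and $h=\lceil n/\sqrt\Lambda\rceil$. Choose integers $0=n_0<\dots<n_J=n$ with gaps $d_j=n_j-n_{j-1}\le h$ and $J\le\sqrt\Lambda+1$. Set
$$
q_0(\lambda)=\prod_{j=1}^JC_{d_j}\Big(\frac\lambda a\cos\frac{\pi n_j}{2T}\Big),
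$$
with $q_0=1$ if $n=0$. Since $n_j\le t_T$, each factor has the form allowed in Lemma B.3. The integrand of (4) is nonnegative and nonincreasing, so $q_0(\lambda)^2\le w(\lambda^2)$ for real $\lambda$. Consequently,
$$
\int q_0(\sqrt x)^2\,d\nu\le E_0(\nu)+E_T(\nu)/\epsilon^2\le2. \tag{6}
$$

Next we bound $q_0(\rho)$ from below. Monotonicity of $G$ gives $\sum_jd_jG(n_j)\ge\int_0^nG-hG(0)$. Also $\int_n^mG\le G(0)$, because either $n=m$ or $G$ vanishes beyond $n+1$. Hence
$$
\log q_0(\rho)\ge\int_0^mG-(h+1)G(0)-J\log2\ge\Lambda-\gamma T-D(T)-\Delta_0, \tag{7}
$$
where $\Delta_0=(2+\log2)\sqrt\Lambda+3\log2+2\Lambda/m$. Here we used (5), which gives $nG(0)\le2\Lambda$, together with $G(0)\le\log2+\Lambda/m$. Since $\Lambda\ge1$, we have $2\Delta_0+\log8\le\Delta$.

Now use the remaining degree $r=m-n$. Put
$$
q(\lambda)=q_0(\lambda)\,C_r(\lambda/\rho),\qquad y=\rho\,e^{r^2/(2T^2)}.
$$
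Since $y/\rho\ge\cosh(r/T)$, we have $q(y)\ge\frac12q_0(\rho)e^{r^2/T}$. Also $|q|\le|q_0|$ on $[0,\rho]$. Lemma B.3, (6) and (7) give
$$
E_T(\nu')\le\epsilon^2+\frac{8\rho^{2T}e^{-r^2/T}}{q_0(\rho)^2}\le\epsilon^2\Big(1+e^{2D(T)+\Delta-r^2/T}\Big).
$$
As $r\ge(m-t_T)_+$, this proves the first bound. For the second, repeat the last step with $q_0=1$ and $r=m$. The integral in (6) is then at most one, so $E_T(\nu')\le\epsilon^2+4e^{-m^2/T}$. ∎

**Proof of Theorem 3.1(a).** By definition,
$$
\underline{\mathcal L}_m\le\mathcal L_\epsilon\le\overline{\mathcal L}_m\le R_m\underline{\mathcal L}_m. \tag{8}
$$
Thus $F(\bar\omega_m)\le\overline F_m(\bar\omega_m)\le\overline F_m(\omega)\le R_mF(\omega)$ for every $\omega$.

For the converse we may assume $R_m>1$. Take $\nu\sim_m\nu'$ with $L(\nu')=R_mL(\nu)>0$. By Carathéodory's theorem, we can replace both by finitely supported measures without changing their moments up to order $\max\{m,K\}$.

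For $\nu$ with masses $w_i$ at points $x_i$, let $B$ be diagonal with entries $\pm\sqrt{x_i}$. Let $v$ have both corresponding coordinates equal to $\sqrt{w_i/2}$. Then $\langle B^kv,B^lv\rangle$ equals $E_{(k+l)/2}(\nu)$ if $k+l$ is even, and zero otherwise. Construct $B',v'$ from $\nu'$ in the same way, and pad with zeros to equalize the dimensions.

The sequences $(B^kv)_{k\le m}$ and $(B'^kv')_{k\le m}$ have the same Gram matrix. After an orthogonal change of coordinates in the second pair, we may therefore assume
$$
v'=v,\qquad B'^kv=B^kv\quad(0\le k\le m). \tag{9}
$$

For $i\in\Omega=\{1,\dots,J\}$, define a single-task problem with solution $0$. Its iteration matrix has $J$ diagonal blocks, with $B$ in block $i$ and $B'$ in all others. The initial guess for $\omega$ is $v$ in block $\omega$ and zero elsewhere. Then $F(i)=L(\nu)$, and $F(\omega)=L(\nu')$ for $\omega\ne i$.

By (9), a method receives the same input for every $i$. For some $i$, it thus returns $i$ with probability at most $1/J$. Its ratio is at least $(1-1/J)R_m$, and $J$ is arbitrary. ∎

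**Proof of Theorem 3.1(b).** Lemma B.2 gives $R_m\ge S_m$. Put
$$
H=m+\frac{m^2}\Lambda,\qquad W=\frac{\Lambda}{\gamma H}=\frac{\Lambda^2}{\gamma m(m+\Lambda)}.
$$
We first show that
$$
(1+W)/133\le S_m\le1+2W. \tag{10}
$$
If $D(T)>0$, then $m<t_T\le\sqrt{T\Lambda}$. Together with $T>m$, this gives $T>H/2$. Since $D(T)\le\Lambda$, the upper bound follows.

The lower bound is trivial for $W<132$. Otherwise take $T=\lceil32H\rceil\le33H$, so that $\gamma T\le\Lambda/4$. For $y\ge0$, we have $g(e^y)=y+\log(1+\sqrt{1-e^{-2y}})\le y+\sqrt{2y}$. With $y=\Lambda/T$, this gives $mG(0)\le\Lambda/32+\Lambda/4$. Hence
$$
D(T)\ge\Lambda-\gamma T-mG(0)\ge\Lambda/4,
$$
and $S_m\ge1+W/132$. This proves (10).

Now let $\nu\sim_m\nu'$ with $T=L(\nu)>m$. All other pairs have ratio one. By Lemma B.4,
$$
\frac{L(\nu')}{T}\le1+\frac1m+\frac{\log(1+X)}{2\gamma T}.
$$
If $T\ge m^2/(4\Lambda)$, then $T\ge H/5$. The first bound on $X$ gives
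$$
\frac{\log(1+X)}{2\gamma T}\le\frac{D(T)}{\gamma T}+\frac{5(1+\Delta)}{2\Lambda}W\le S_m-1+33\Big(\frac1{\sqrt\Lambda}+\frac1m\Big)W .
$$
If $T<m^2/(4\Lambda)$, then $m>4\Lambda$, so $H\le5m^2/(4\Lambda)$. With $y=m^2/T>4\Lambda$, the second bound on $X$ gives
$$
\frac{\log(1+X)}{2\gamma T}\le\frac{2ye^{-y/2}}{\gamma m^2}\le\frac4{e\gamma m^2}\le\frac{2W}{\Lambda^2}.
$$
Combining the cases,
$$
R_m\le S_m+33\Big(\frac1{\sqrt\Lambda}+\frac1m\Big)(1+W).
$$
With (10), this proves (1) and (2). ∎

**Proof of Theorem 3.1(c).** With $\alpha=\pi m/(2T)$,
$$
\frac{D(T)}{\gamma T}=\frac2{\pi\gamma}\int_\alpha^{\pi/2}g\big(\rho\,e^{2\alpha\Lambda/(\pi m)}\cos\phi\big)\,d\phi .
$$
The right side is jointly continuous in $\alpha$ and $\Lambda/m$. Every point of $[0,\pi/2]$ lies within $\pi/(2m)$ of a value of $\alpha$ given by an integer $T>m$. Hence $S_m\to R(\beta)$, and (1) gives $R_m\to R(\beta)$.

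We have $R(\beta)>1$ exactly when $\rho\,e^{2\alpha/(\pi\beta)}\cos\alpha>1$ for some $\alpha\in(0,\pi/2)$. This is equivalent to $\beta<\beta_*$.

Suppose $\beta>\beta_*$. For small $\epsilon$, (5) gives $t_T\le\beta_*\Lambda<m$, so $D(T)=0$ for all $T>m$. In Lemma B.4 we have $T\le K$, and therefore
$$
X\le\exp\big(\Delta-(m-\beta_*\Lambda)^2/K\big).
$$
Here $\Delta=O(\sqrt\Lambda)$, while $(m-\beta_*\Lambda)^2/K\sim\gamma(\beta-\beta_*)^2\Lambda$. Eventually $X\le2\gamma$ for all pairs, so $\overline{\mathcal L}_m\le\mathcal L_\epsilon+1$. Thus $F(\bar\omega_m)\le\overline F_m(\omega)\le F(\omega)+1$ for every $\omega$. ∎

**Proof of Proposition 3.2.** (a) If the new candidate is accepted, then (8) gives
$$
F(\tilde\omega_m)\le\overline F_m(\bar\omega_m)\le\underline F_m(\tilde\omega_{m-1})\le F(\tilde\omega_{m-1}).
$$
In this case, and for $m=1$, Theorem 3.1(a) gives $F(\tilde\omega_m)\le R_mF^*$. If the candidate is rejected, the cost is unchanged, and
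$$
F(\tilde\omega_m)\le R_m\underline F_m(\tilde\omega_{m-1})\le R_m\overline F_m(\bar\omega_m)\le R_m^2F^*.
$$

(b) Let $\nu$ and $\nu'$ attain $\underline{\mathcal L}_m$ and $\overline{\mathcal L}_m$, and put $T=L(\nu)\le\mathcal L_\epsilon$. If $T\le m$, the two bounds coincide. Otherwise the hypothesis gives $4e^{2\Lambda-m^2/T}\le2\gamma$, and Lemma B.4 gives $L(\nu')\le T+1$. ∎

**Proof of Proposition 4.1.** Take the loss equal to $\mathcal L_\epsilon$ when $\mathcal L_\epsilon\le m$, and to $K$ otherwise. It is determined by the first $m$ steps and lies between $\mathcal L_\epsilon$ and $\max\{1,K/(m+1)\}\mathcal L_\epsilon$. This proves the upper bound.

For the lower bound, assume $K>m+1$. On $\mathbb R^{m+1}$, let $B$ be $\rho$ times the nilpotent forward shift, let $B'$ be $\rho$ times the cyclic forward shift, and let $v$ be the first coordinate vector. Then (9) holds, and the two iteration counts are $m+1$ and $K$. The block construction in the proof of Theorem 3.1(a) shows that no method has a ratio below $K/(m+1)$. ∎
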